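# Minimax Tracking Error of Edge Observers on Switching Cellular Sheaves with Low-Dimensional Edge Stalks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular sheaf allows $N$ agents to track a $d$-dimensional target while each link compares only $r<d$ numbers. We determine the cost of this compression when the restriction maps on a complete admissible graph are fixed in advance, and the switching topology is only known to supply $p$ edge-disjoint spanning trees in each time window. The worst-case ultimate error is minimized over all sheaves with a unique, injective target extension, and over all observers that act through the transposed coboundary of the active edges. Fix $d$ and timing bounds that allow two modes per window. For large $N$ and $p$ at most a small power of $N$, the optimal error is infinite if $rp<d$, is $\exp\Theta(N\log N)$ if $rp=d$, and is $\exp\Theta(\log^2N/(r\log p))$ if $rp>d$. Polynomial error therefore requires polynomially many spanning trees. Random restriction maps and the linear sheaf Laplacian observer attain both finite orders.

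## I. Introduction

Joint connectivity is the standard condition for coordinating a multi-agent system over a switching network. When undirected links carry full states, it also gives guarantees that are polynomial in the number of agents [1]. Matrix-weighted graphs [2], [3] and cellular sheaves [4] model links that carry only part of a state. Hansen and Ghrist [4, Sec. 8.5] propose designing such sheaves to reduce communication, and Hanks et al. [5] use sheaves for target tracking on a fixed graph.

Fallin et al. [6] treat target tracking when one fixed sheaf is restricted to a switching subgraph. They assume *joint extensibility*, meaning that the grounded sheaf Laplacian of each window's union graph is positive definite. Using [7], they bound the ultimate observer error by a multiple of $(2-\sqrt\vartheta)/(1-\sqrt\vartheta)$, where the contraction factor $\vartheta<1$ is not estimated. They also note that, for the constant sheaf, joint connectivity implies joint extensibility [6, Remark 2].

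That implication has a known extension to compressed links. By the tree-packing argument of body-bar rigidity [8], [9], generic rank-$r$ weights on $\mathbb R^d$ make every graph with $p\ge d/r$ edge-disjoint spanning trees extensible. One might hope that a good choice of weights, a few spare trees, or a large gain would also restore a polynomial error bound. We show that this is not the case. Our contributions, for fixed $r<d$, large $N$, and $p$ at most a small power of $N$, are as follows.

- *Lower bounds for every design.* For every sheaf on the complete admissible graph satisfying Assumption 1, a periodic signal with two modes forces error $\exp\Omega(\log^2N/(r\log p))$ when $rp>d$, and $\exp\Omega(N\log N)$ when $rp=d$. Node stalks may be heterogeneous. The bounds apply to the observer of [6] at every gain, and to every observer obtained from it by changing the edge signals.
- *A matching design.* With high probability, one draw of random restriction maps attains these orders for all admissible switching signals simultaneously.

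Earlier limits on the decay of persistently excited gradient flows [10] allow an adversary to choose the matrices. Here the designer chooses them, and the adversary chooses only the topology and the target motion. The same order of choices occurs for numerically erasure-robust frames [11], and for maximally recoverable codes [12], [13], where the cost is alphabet size. We know of no earlier superpolynomial lower bound that holds for every choice of restriction maps. The proofs use Forster's normalization [14] and a standard persistent excitation estimate [15], [10]. The upper bound loses a polynomial factor at each of logarithmically many scales, a pattern also found in [16].

## II. Notation and Preliminaries

Let $V=\{1,\dots,N\}\cup\{\tau\}$, where $\tau$ is the target, and let the admissible graph $G$ be the complete graph on $V$. A multigraph is *$p$-packed* if it contains $p$ edge-disjoint spanning trees. Joining a new vertex to a $p$-packed multigraph by $p$ edges preserves this property. Since $K_{2p}$ decomposes into $p$ Hamiltonian paths, every complete graph on at least $2p$ vertices is $p$-packed.

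Logarithms are natural, and $\|\cdot\|$ denotes the Euclidean or induced norm. The symbols $c_d,C_d$ denote positive constants that depend only on $d$ and may change between occurrences. We use two known facts.

**Lemma 1** (Forster [14]). *Let $v_1,\dots,v_n\in\mathbb R^D$, with $n\ge D$, and suppose any $D$ of them are linearly independent. There is an inner product $\langle\cdot,\cdot\rangle_*$, with norm $|\cdot|_*$, such that the vectors $\bar v_e=v_e/|v_e|_*$ satisfy*
$$\sum_{e=1}^n\langle u,\bar v_e\rangle_*^2=\frac nD|u|_*^2\qquad\text{for all }u.$$

If $|u|_*=1$, each term is at most one. Consequently,
$$|\langle u,\bar v_e\rangle_*|\ge(2D)^{-1/2}\quad\text{for at least }n/(2D)\text{ indices }e.\tag{1}$$

**Lemma 2.** *A list of $h\ge D$ linear forms on $\mathbb R^D$ realizes at most $(6h/D)^D$ sign patterns in $\{-,0,+\}^h$.*

*Proof.* A new nonzero form splits a pattern into at most three, and does so only if that pattern occurs on its kernel. The maximal count therefore satisfies $f(h,D)\le f(h-1,D)+2f(h-1,D-1)$. Hence $f(h,D)\le\sum_{i\le D}2^i\binom hi\le(6h/D)^D$. ∎

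## III. Problem Formulation

### A. Sheaves and Target Extension

A cellular sheaf $\mathcal F$ assigns a finite-dimensional Euclidean space, called a stalk, to each vertex and edge of $G$. It also assigns a linear restriction map $\mathcal F_{i\trianglelefteq e}:\mathcal F(i)\to\mathcal F(e)$ to each incidence. After orienting each edge $e=\{i,j\}$, the coboundary is
$$(\delta x)_e=\mathcal F_{i\trianglelefteq e}x_i-\mathcal F_{j\trianglelefteq e}x_j.$$
Write $\delta=[\delta_q,\delta_\tau]$ for its agent and target columns.

**Assumption 1.** The target stalk is $\mathbb R^d$, and each edge stalk has dimension at most $r$, where $1\le r<d$. The map $\delta_q$ is injective, $\operatorname{Im}\delta_\tau\subseteq\operatorname{Im}\delta_q$, and the extension map $H=-(\delta_q^\top\delta_q)^{-1}\delta_q^\top\delta_\tau$ is injective.

The conditions on $\delta_q$ and $\delta_\tau$ are Assumptions 6 and 7 of [6]. They make $x^*=Hx_\tau$ the unique agent state with $\delta_qx^*+\delta_\tau x_\tau=0$. Injectivity of $H$ says that the network as a whole must track all $d$ target coordinates. The block $H_i$ of an individual agent need not be injective.

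### B. Switching Signals and Targets

A switching signal $\sigma$ selects a spanning subgraph $G_{\sigma(t)}\subseteq G$. Let $\Psi_{\sigma(t)}$ be the orthogonal projection onto the stalks of its edges. Fix constants $B>2\beta>0$.

**Assumption 2.** Time is partitioned into windows $[t_k,t_{k+1})$ of length less than $B$. Each window is partitioned into intervals of length greater than $\beta$ on which $\sigma$ is constant. The union of the graphs active in each window is $p$-packed.

The timing conditions are those of [6]. For $p=1$, the last condition is joint connectivity.

**Assumption 3.** The target trajectory is bounded and continuously differentiable, and $\|H\dot x_\tau(t)\|\le1$ for all $t$.

### C. Error System

An *edge observer* is any rule that assigns to $(\sigma,x_\tau)$ a locally integrable signal $\mu(t)\in\bigoplus_e\mathcal F(e)$ and sets
$$\dot{\hat x}=-\delta_q^\top\Psi_{\sigma(t)}\mu(t),\qquad \hat x(0)=0.\tag{2}$$
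The observer of [6] is the case
$$\mu=k_1(\delta_q\hat x+\delta_\tau x_\tau),\qquad k_1>0.\tag{3}$$
The class (2) also contains time-varying edge gains, nonlinear couplings, and edge signals with memory. We do not even require $\mu$ to be local or causal.

Let $\tilde x=x^*-\hat x$. The *worst-case error* of a sheaf and an observer is the supremum of $\limsup_{t\to\infty}\|\tilde x(t)\|$ under Assumptions 2 and 3. Define $\Gamma_N(d,r,p)$ as the infimum of the worst-case error over all sheaves satisfying Assumption 1 and all edge observers.

For undisturbed single integrators, the controller of [6] drives $\hat x-x$ to zero. The physical tracking error $x^*-x$ then has the same ultimate size as $\tilde x$.

## IV. Lower Bounds

### A. Reduction to Frameworks

A fully connected group of agents behaves like one rigid body. A set of disjoint links can be wired between such bodies in any pattern, simply by choosing the groups. This motivates the following definition.

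**Definition 1** (Framework). Let $M_1,\dots,M_n\in\mathbb R^{r\times d}$ have orthonormal rows, where $n\ge p$. A *framework* is a loopless $p$-packed multigraph $Q$ whose edges have distinct labels in $\{1,\dots,n\}$, together with vertex positions $y_a\in\mathbb R^d$ that are not all equal. The *residual* of an edge with label $e$ and ends $a,b$ is $\|M_e(y_a-y_b)\|$. The *defect* is the Euclidean norm of the list of residuals, divided by the diameter of the set of positions.

Let $\eta^*$ be the least defect. There are finitely many labeled multigraphs, and positions normalized by translation and scaling form a compact set. Thus $\eta^*$ is attained and depends continuously on $M_1,\dots,M_n$.

**Lemma 3.** *Let $n=\lfloor N/5\rfloor$ and $2p+d\le N/5$. For every sheaf satisfying Assumption 1, there are matrices $M_1,\dots,M_n$ as in Definition 1 such that every edge observer has worst-case error at least*
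$$\frac{\beta N^{-d}}{2\eta^*}-B.\tag{4}$$
*The bound is infinite if $\eta^*=0$. It is forced by one periodic switching signal with two modes.*

*Proof.* Change coordinates on the target stalk so that $H^\top H=I$. This changes neither (2) nor the admissible trajectories $x^*$, and it gives $\|H_i\|\le1$.

For a set $A$ of agents, let $H_A$ stack their blocks. By the Cauchy–Binet formula,
$$1=\det(H^\top H)\le\sum_{|A|=d}\det(H_A^\top H_A).$$
Since $H_A^\top H_A\preceq I$, some set $A$ of $d$ agents satisfies $H_A^\top H_A\succeq N^{-d}I$.

On every agent-agent edge $e=\{i,j\}$, Assumption 1 gives
$$\mathcal F_{i\trianglelefteq e}H_i=\mathcal F_{j\trianglelefteq e}H_j=:R_e,$$
and $R_e$ has rank at most $r$. Choose $n$ vertex-disjoint agent-agent links avoiding $A$, and label them $1,\dots,n$. For each, choose $M_e$ with orthonormal rows and $\ker M_e\subseteq\ker R_e$.

Take a framework of defect $\eta^*$ and diameter one, with vertices $a,b$ such that $y_a=0$ and $\|y_b\|=1$. It has at most $n/p+1$ vertices. We partition $V$ into groups indexed by these vertices.

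For each label used by $Q$, place the two ends of that link in the groups of the two ends of the corresponding edge of $Q$. Add $2p$ further agents from outside $A$ to each group. This needs at most $4n+2p\le N-d$ agents in total. Put $\tau$ and all remaining agents outside $A$ in group $a$. Finally, put all of $A$ in either group $a$ or group $b$.

Write $g(i)$ for the group of agent $i$, and set $\xi_i=H_iy_{g(i)}$. The two placements of $A$ give values of $H^\top\xi$ that differ by $H_A^\top H_Ay_b$. We can therefore choose one for which
$$h:=\|H^\top\xi\|\ge N^{-d}/2.$$

Let mode 1 consist of all edges inside groups, and let mode 2 consist of the links used by $Q$. Their union is $p$-packed, because $Q$ and all the groups are. Alternate the modes, each for time $T/2$, where $2\beta<T<B$. Then Assumption 2 holds.

By construction, $\Psi_1\delta_q\xi=0$. For each link $e=\{i,j\}$ of mode 2, subtract $H_iM_e^\top M_e(y_{g(i)}-y_{g(j)})$ from $\xi_i$ at one end $i$. Since the links are disjoint and $\ker M_e\subseteq\ker R_e$, the resulting vector $\xi'$ satisfies
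$$\Psi_2\delta_q\xi'=0,\qquad\|\xi-\xi'\|\le\eta^*.$$
By (2), $\xi^\top\hat x$ is constant during mode 1 and $\xi'^\top\hat x$ is constant during mode 2, whatever $\mu$ is.

Suppose the worst-case error is less than $E<\infty$. Given an integer $m$, take a smooth periodic target of speed at most one whose velocity equals $H^\top\xi/h$ for $m$ consecutive windows in each period. On a sufficiently late such stretch, $\|\tilde x\|\le E$.

Across each mode 2 interval of this stretch, $\hat x$ changes by at most $2E+T/2$. Thus $\xi^\top\hat x$ changes by at most $\eta^*(2E+T/2)$ per window, while $\xi^\top x^*$ grows by $Th$ per window. It follows that
$$mTh\le2\|\xi\|E+m\eta^*(2E+T/2).$$
Letting $m\to\infty$ gives $Th\le\eta^*(2E+T/2)$, which implies (4). ∎

### B. Frameworks with Many Spanning Trees

Among many links, a large number nearly share a kernel direction. Placing $p$ of them in parallel gives a polynomially small defect. Each remaining mismatch can then be absorbed by a smaller copy of the same construction.

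**Lemma 4.** *Let $n\ge C_d$, and let $\ell\ge1$ be an integer with $2((d+1)p)^\ell\le\sqrt n$. Then all matrices as in Definition 1 satisfy*
$$\eta^*\le\sqrt n\,\big(C_d\,n^{-1/(2r)}\big)^\ell.$$

*Proof.* Choose nonzero vectors $v_e\in\ker M_e$. By continuity of $\eta^*$, we may compose the $M_e$ with arbitrarily small rotations and assume that any $d$ of the $v_e$ are independent. Apply Lemma 1. Scale the inner product so that $\|z\|\le|z|_*$ for all $z$, with $\|z_0\|=|z_0|_*=1$ for some $z_0$. In this proof, spheres, balls, and distances refer to $|\cdot|_*$.

Put $\alpha=(8d)^{-1/2}$. The space $\ker M_e$ has codimension $r$ and contains $\bar v_e$. For $0<\epsilon\le1$, the set of unit vectors within $\alpha$ of $\bar v_e$ and within $\epsilon$ of $\ker M_e$ therefore has normalized spherical measure at least $c_d\epsilon^r$. The same holds for $-\bar v_e$. With this constant, choose $\epsilon$ so that
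$$c_d\epsilon^r\frac n{2d}=\sqrt n.$$
Call a unit vector *popular* if it lies within $\epsilon$ of $\ker M_e$ for at least $\sqrt n$ labels $e$.

Let $u$ be a unit vector. By (1), at least $n/(2d)$ labels satisfy $\langle u,\pm\bar v_e\rangle_*\ge2\alpha$ for a suitable sign. By averaging, some $w$ lies in at least $\sqrt n$ of the corresponding spherical sets. This $w$ is popular and satisfies $\langle u,w\rangle_*\ge\alpha$.

The popular vectors form a compact set, so their convex hull contains the ball of radius $\alpha$. By Carathéodory's theorem, every $z$ can be written as
$$z=\sum_{j=1}^{d+1}c_jw_j,\qquad0\le c_j\le|z|_*/\alpha,\qquad w_j\text{ popular}.\tag{5}$$

We now define recursively a positioned multigraph $Q_k(z)$ with two terminals whose positions differ by $z$. Using (5), place vertices $a_0,\dots,a_{d+1}$ with $y_{a_j}-y_{a_{j-1}}=c_jw_j$. The terminals are $a_0$ and $a_{d+1}$. For each $j$, choose $p$ unused labels $e$ whose kernels are within $\epsilon$ of $w_j$, and write
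$$c_jw_j=z_e'+z_e,\qquad z_e'\in\ker M_e,\qquad|z_e|_*\le(\epsilon/\alpha)|z|_*.$$

- If $k=1$, join $a_{j-1}$ to $a_j$ by each of these $p$ labels.
- If $k>1$, create a vertex $b_e$ at $y_{a_{j-1}}+z_e'$ for each label. Join $a_{j-1}$ to $b_e$ by $e$, which has zero residual. Then join $b_e$ to $a_j$ by a new copy of $Q_{k-1}(z_e)$.

By induction, $Q_k(z)$ is $p$-packed. Its $i$th tree consists of the $i$th trees of all the copies, together with the $i$th chosen edge for each $j$. Also by induction, every residual is at most $(\epsilon/\alpha)^k|z|_*$, because $\|M_ez_e\|\le|z_e|_*$.

With $q=(d+1)p$, the whole construction of $Q_\ell(z_0)$ uses $q+\dots+q^\ell\le\sqrt n$ labels. Unused labels are therefore available at every step. The Euclidean diameter is at least $\|z_0\|=1$, so the defect is at most $\sqrt n(\epsilon/\alpha)^\ell$. ∎

### C. Frameworks at the Threshold

When $rp=d$, a constant number of links is enough to reduce the defect by a polynomial factor. We chain linearly many such reductions.

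**Lemma 5.** *If $rp=d$ and $n\ge C_d$, then all matrices as in Definition 1 satisfy $\eta^*\le\exp(-c_d\,n\log n)$.*

*Proof.* Here $2\le p\le d$. Put $D=\binom dr$, and let $v_e\in\mathbb R^D$ list the $r\times r$ minors of $M_e$. By continuity, we may assume that any $p$ of the matrices stack to an invertible matrix and that any $D$ of the $v_e$ are independent. Indeed, each condition is the nonvanishing of polynomials that are nonzero at suitable coordinate projections, and orthonormalizing rows preserves both conditions. Apply Lemma 1 to the $v_e$.

For a set $g$ of $p-1$ labels, let $M_g$ stack their matrices. Let the columns of $U_g\in\mathbb R^{d\times r}$ be an orthonormal basis of $\ker M_g$. By the Cauchy–Binet formula, $\det(M_bU_g)$ is a nonzero linear functional of $v_b$. Hence there are $\phi_g>0$ and $u_g$ with $|u_g|_*=1$ such that
$$|\det(M_bU_g)|=\phi_g\,|v_b|_*\,\chi(g,b),\qquad\chi(g,b):=|\langle u_g,\bar v_b\rangle_*|.\tag{6}$$
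We have $\chi\le1$, and $\chi(g,b)=0$ exactly when $b\in g$.

Put $\alpha=(2D)^{-1/2}$ and $m=\lfloor n/(4Dp)\rfloor-1$. We will select $(m+1)p\le n/(4D)$ distinct labels. Start with any $g_0$.

Given $g_{j-1}$, where $1\le j\le m$, (1) provides at least $n/(4D)$ unused labels $b$ with $\chi(g_{j-1},b)\ge\alpha$. By a volume comparison, two of them, $b_j$ and $b_j'$, satisfy
$$|\bar v_{b_j}-\bar v_{b_j'}|_*\le\epsilon:=C_dn^{-1/D}.$$
Form $g_j$ from $b_j'$ and $p-2$ further unused labels. Since $\chi(g_j,b_j')=0$,
$$\chi(g_j,b_j)\le\epsilon,\qquad\chi(g_{j-1},b_j)\ge\alpha.\tag{7}$$
Finally, choose an unused label $b_0$ with $\chi(g_m,b_0)\ge\alpha$.

Take vertices $o,a_0,\dots,a_m$, and set $a_{-1}=o$. Join $a_j$ to $o$ by the labels in $g_j$, and to $a_{j-1}$ by $b_j$. Each $a_j$ has $p$ edges to earlier vertices, so the multigraph is $p$-packed. Given $s_m\in\mathbb R^r$, define
$$s_{j-1}=(M_{b_j}U_{g_{j-1}})^{-1}M_{b_j}U_{g_j}s_j\qquad(1\le j\le m),$$
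and set $y_o=0$ and $y_{a_j}=U_{g_j}s_j$.

All residuals vanish except that of $b_0$. It equals $\|Ss_m\|$, where $S$ is the $r\times r$ matrix sending $s_m$ to $M_{b_0}U_{g_0}s_0$. With $g_{-1}:=g_m$, the scale factors in (6) cancel cyclically, and (7) gives
$$|\det S|=|\det(M_{b_0}U_{g_m})|\prod_{j=0}^m\frac{\chi(g_j,b_j)}{\chi(g_{j-1},b_j)}\le\frac{\epsilon^m}{\alpha^{m+1}}.$$
Choose a unit vector $s_m$ with $\|Ss_m\|\le|\det S|^{1/r}$. The diameter is at least $\|y_{a_m}\|=1$, and the claim follows from the values of $m$ and $\epsilon$. ∎

## V. Sheaf and Observer Design

Let every node stalk be $\mathbb R^d$ and every edge stalk be $\mathbb R^r$. On each edge $e$, let both restriction maps equal a matrix $M_e\in\mathbb R^{r\times d}$. Draw all entries of these matrices independently and uniformly from $[-1/d,1/d]$, so that $\|M_e\|\le1$.

The grounded Laplacian $L_{G'}$ of a spanning subgraph $G'$ is given by
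$$\xi^\top L_{G'}\xi=\sum_{e=\{i,j\}\in E(G')}\|M_e(\xi_i-\xi_j)\|^2,\qquad\xi_\tau:=0.$$
Comparison with the complete graph gives $\|L_{G'}\|\le N+1$. Define
$$\lambda=\min\{\lambda_{\min}(L_{G'}):G'\text{ is a }p\text{-packed spanning subgraph of }G\}.$$
If $\lambda>0$, Assumption 1 holds with $H_i=I$ for every agent. We use the observer (3) with $k_1=1/((N+1)B)$. Its error satisfies
$$\dot{\tilde x}=-k_1L_{G_{\sigma(t)}}\tilde x+H\dot x_\tau.\tag{8}$$

## VI. Stability Analysis

We first reduce the analysis to a bound on $\lambda$ by the standard persistent excitation argument.

**Lemma 6.** *If $\lambda>0$, the worst-case error of (8) is at most $B+4(N+1)B^2/(\beta\lambda)$.*

*Proof.* Write $L(t)=L_{G_{\sigma(t)}}$. On one window, let $\dot z=-k_1Lz$ have initial value $z_0$ and final value $z_1$. Put
$$J=\int z^\top Lz\,dt=\frac{\|z_0\|^2-\|z_1\|^2}{2k_1}.$$
The Cauchy–Schwarz inequality gives $\|z(t)-z_0\|\le k_1\sqrt{(N+1)BJ}$. Assumption 2 gives $\int L\,dt\succeq\beta\lambda I$. By the triangle inequality for the seminorm $(\int w^\top Lw\,dt)^{1/2}$,
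$$\sqrt{\beta\lambda}\,\|z_0\|\le\big(1+k_1(N+1)B\big)\sqrt J=2\sqrt J.$$
Thus $\|z_1\|^2\le\vartheta\|z_0\|^2$ with $\vartheta=1-k_1\beta\lambda/2$. The unforced flow is nonexpansive, so the input in (8) contributes at most $B$ per window. Therefore
$$\limsup_{t\to\infty}\|\tilde x(t)\|\le B+\frac B{1-\sqrt\vartheta}=B\,\frac{2-\sqrt\vartheta}{1-\sqrt\vartheta}.\tag{9}$$
The claim follows from $1-\sqrt\vartheta\ge k_1\beta\lambda/4$. ∎

The same proof applies to the constant sheaf with $p=1$. There $\lambda\ge N^{-2}$, by summing along a path from each agent to the target, so the error is $O(N^3)$.

Next, we bound $\lambda$ for the random sheaf at the threshold.

**Lemma 7.** *If $rp=d$, then $\lambda\ge N^{-10dN}$ with probability tending to one as $N\to\infty$.*

*Proof.* Fix $p$ edge-disjoint spanning trees. The corresponding rows of $\delta_q$ form a $dN\times dN$ matrix. Its determinant $P$ is affine in each of the $d^2N$ random entries, because each entry occurs in only one row.

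Consider the reference point at which $dM_e$ selects the $i$th block of $r$ coordinates for every edge of the $i$th tree. The grounded incidence matrix of a tree has determinant $\pm1$, so $|P|=d^{-dN}$ at this point.

If $f$ is affine and $X$ is uniform on an interval, then $\mathbb E|f(X)|^{-1/2}\le4(\max|f|)^{-1/2}$. To see this, normalize to $f=a+bx$ on $[-1,1]$ with $|a|+|b|=1$. If $|b|\le1/3$, then $|f|\ge1/3$. Otherwise, the expectation is at most $2|b|^{-1/2}<4$.

Apply this inequality to one entry at a time, each time comparing with that entry's reference value. This gives $\mathbb E|P|^{-1/2}\le C_d^N$, and hence
$$\Pr(|P|\le N^{-4dN})\le C_d^NN^{-2dN}.$$
There are at most $(N+1)^{dN}$ choices of trees. With probability tending to one, all of them have $|P|>N^{-4dN}$. Since adding edges only increases the Laplacian, $\lambda\ge N^{-8dN}(N+1)^{-dN}\ge N^{-10dN}$. ∎

For $rp>d$, define
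$$\rho=\frac{rp}d,\qquad\gamma=\frac{1+\rho}2,\qquad\epsilon=N^{-10p/(rp-d)}.$$
The following lemma says that a configuration with few distinct positions cannot nearly satisfy many links.

**Lemma 8.** *Let $rp>d$. With probability tending to one as $N\to\infty$, uniformly in $p$, the following holds for every $m\ge1$. If $y:V\to\mathbb R^d$ takes at most $\gamma m+1$ values, then among any $pm$ edges $e=\{i,j\}$ with $y_i\ne y_j$, at least one satisfies*
$$\|M_e(y_i-y_j)\|>\epsilon\|y_i-y_j\|.$$

*Proof.* Fix $m$ and put $m'=\lfloor\gamma m\rfloor\ge\gamma m/2$. After a translation, list the values of $y$ as $w_0=0,w_1,\dots,w_{m'}$, padding the end of the list if necessary. At most the first $N+1$ values are used. There are thus at most $(N+1)^{4pm}$ ways to choose the $pm$ edges and the indices of the values at their ends.

Fix one such choice. Each difference $u_e=y_i-y_j$ is a linear function of $w\in\mathbb R^{dm'}$. Let $K=\lceil1/\epsilon\rceil$, and consider the linear forms
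$$Ku_e^{(a)}-ku_e^{(b)},\qquad1\le a,b\le d,\quad k\in\{-K,\dots,K\},$$
where superscripts denote coordinates. Their number is $pmd^2(2K+1)$. Since $p/(2d)\le\gamma\le p$, Lemma 2 bounds the number of sign patterns by $(120d^2/\epsilon)^{d\gamma m}$. For each pattern in which all $u_e$ are nonzero, fix a deterministic representative with differences $u_e'$.

The signs determine an index $b$ at which $|u_e^{(b)}|$ is largest. They also determine every ratio $u_e^{(a)}/u_e^{(b)}$ to within $\epsilon$. Rescale $u_e$ and $u_e'$ so that their $b$th coordinates equal one. Then $\|u_e\|\le\sqrt d$ and $\|u_e-u_e'\|\le\sqrt d\,\epsilon$, so
$$\|M_eu_e\|\le\epsilon\|u_e\|\quad\Longrightarrow\quad\|M_eu_e'\|\le2\sqrt d\,\epsilon.$$
Conditioning on all columns of $M_e$ except the $b$th shows that the latter event has probability at most $(2d^{3/2}\epsilon)^r$. These events are independent for distinct edges.

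Since $rp-d\gamma=(rp-d)/2$, the probability of failure for this $m$ is at most
$$\Big[(N+1)^{4p}(120d^2/\epsilon)^{d\gamma}(2d^{3/2}\epsilon)^{rp}\Big]^m\le(C_d/N)^{pm}.$$
The sum over $m$ tends to zero. ∎

If all residuals of a configuration are very small, Lemma 8 forces its number of clusters to grow geometrically as the scale is refined. This can happen only logarithmically many times.

**Lemma 9.** *Let $rp>d$, $2p\le N$, and $N\ge C_d$. On the event in Lemma 8,*
$$\log\frac1\lambda\le\frac{100\rho}{\rho-1}\cdot\frac{\log^2N}{r\log\rho}+C_d\log N.\tag{10}$$

*Proof.* Let $G'$ be $p$-packed, let $\|\xi\|=1$ with $\xi_\tau=0$, and put
$$\eta=\max_{e=\{i,j\}\in E(G')}\|M_e(\xi_i-\xi_j)\|.$$
Take a minimum spanning tree of the complete graph on $V$ with lengths $\|\xi_i-\xi_j\|$. List its edge lengths as $s_1\ge\dots\ge s_N$, and set $s_l=0$ for $l>N$. Some agent has $\|\xi_i\|\ge N^{-1/2}$, so $s_1\ge N^{-3/2}$.

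Put $\theta=(\rho-1)/4$, so that $\gamma=1+2\theta$. We claim that if $s_m>0$ and $\eta\le\epsilon s_m/4$, then
$$l^2s_l\ge\frac{\epsilon\theta}8\,m^2s_m\quad\text{for some }l>(1+\theta)m.\tag{11}$$

Deleting the $m$ longest tree edges leaves $m+1$ parts. By minimality of the tree, points in different parts are at distance at least $s_m$. Each of the $p$ spanning trees in $G'$ has at least $m$ edges between parts. Thus $G'$ has $pm$ edges of length at least $s_m$.

Now put
$$k=\lfloor(1+\theta)m\rfloor,\qquad\Lambda=\sum_{l>k}s_l,\qquad R=\frac{\Lambda}{\theta m}.$$
Deleting the $\min\{k,N\}$ longest tree edges leaves at most $k+1$ trees of total length $\Lambda$. A tree of length $\Lambda'$ can be traversed by a curve of length $2\Lambda'$. If $R>0$, it is therefore covered by at most $1+\Lambda'/R$ balls of radius $R$. Hence at most $k+1+\theta m\le\gamma m+1$ such balls cover all the points. This conclusion also holds when $R=0$.

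Move each $\xi_i$ to the center $y_i$ of a ball containing it. If $R\le\epsilon s_m/8$, then each of the $pm$ long edges satisfies $\|y_i-y_j\|\ge s_m/2$ and
$$\|M_e(y_i-y_j)\|\le\eta+2R\le\epsilon s_m/2.$$
This contradicts Lemma 8. Therefore $\Lambda>\epsilon\theta ms_m/8$. Since $\sum_{l>k}l^{-2}\le1/m$, (11) follows.

Apply (11) repeatedly, starting from $m=1$. Every index reached has $s_l>0$ and is thus at most $N$. Also, $1+\theta=(3+\rho)/4\ge\rho^{1/4}$. After at most $4\log N/\log\rho$ steps, we must therefore reach an index with $\eta>\epsilon s_m/4$. Using $\theta\ge1/(4d)$, we obtain
$$\eta\ge\frac\epsilon4N^{-7/2}\Big(\frac\epsilon{32d}\Big)^{4\log N/\log\rho}.$$
Finally, $\xi^\top L_{G'}\xi\ge\eta^2$, while
$$\log\frac1\epsilon=\frac{10\rho}{r(\rho-1)}\log N,\qquad\frac\rho{\rho-1}\le d+1.$$
These relations give (10). ∎

Combining the lower and upper bounds yields the main theorem.

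**Theorem 1.** *Fix integers $1\le r<d$ and constants $B>2\beta>0$. Let $\Gamma_N=\Gamma_N(d,r,p)$ be the optimal worst-case error of edge observers on the complete admissible graph under Assumptions 1–3. There are positive constants $c,C,\kappa,N_0$, depending only on $d,B,\beta$, such that the following hold for $N\ge N_0$ and $1\le p\le N^\kappa$.*

1. *If $rp<d$, then $\Gamma_N=\infty$.*
2. *If $rp=d$, then*
$$cN\log N\le\log\Gamma_N\le CN\log N.$$
3. *If $rp>d$, then*
$$c\,\frac{\log^2N}{r\log p}\le\log\Gamma_N\le C\,\frac{\log^2N}{r\log p}.$$
*When $p\ge d^2$, this last statement holds with absolute constants $c$ and $C$.*

*The design of Section V attains the upper bounds with probability tending to one as $N\to\infty$.*

*Proof.* Take $\kappa\le1/4$ and $N_0$ large, so that Lemma 3 applies with $n=\lfloor N/5\rfloor$.

If $rp<d$, any $p$ of the matrices in Lemma 3 have a common nonzero kernel vector. Two vertices separated by this vector and joined by these labels form a framework of defect zero. This proves the first statement.

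The second statement follows from Lemmas 3 and 5 for the lower bound, and from Lemmas 6 and 7 for the upper bound.

For the third statement, note that $p\ge2$. Apply Lemma 4 with
$$\ell=\left\lfloor\frac{\log(\sqrt n/2)}{\log((d+1)p)}\right\rfloor\ge1.$$
Together with Lemma 3, this gives
$$\log(\Gamma_N+B)\ge\frac{\log^2N}{5r\log((d+1)p)}-O(\log N).$$
Lemmas 6 and 9 give
$$\log\Gamma_N\le\frac{100\rho}{\rho-1}\cdot\frac{\log^2N}{r\log\rho}+O(\log N).$$
The implied constants depend only on $d,B,\beta$.

We have $\log((d+1)p)\le C_d\log p$. Since $\rho\ge\max\{1+1/d,\,p/d\}$, we also have $\log\rho\ge c_d\log p$ and $\rho/(\rho-1)\le d+1$. If $p\ge d^2$, then $(d+1)p\le p^2$ and $\rho\ge\sqrt p\ge2$, so these three comparisons hold with absolute constants. Finally, $\log^2N/(r\log p)\ge(\log N)/(d\kappa)$, so the terms $O(\log N)$ are absorbed when $\kappa$ is small enough. ∎

**Remark 1.** The quantity $\Gamma_N$ is nonincreasing in $p$. For fixed $r<d$ and a sequence $p=p(N)\le N/2$, Theorem 1 therefore shows that $\Gamma_N$ is polynomially bounded for large $N$ if and only if $p\ge N^a$ for some $a>0$ and all large $N$.

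**Remark 2.** The derivation of (9) uses only the contraction factor $\vartheta$ per window, so it applies to the observer (3) on any sheaf in Assumption 1. Suppose a sheaf is designed so that every $p$-packed graph is extensible. The signal of Lemma 3 then satisfies the switching hypotheses of [6]. Nevertheless, in the range of Theorem 1 and at every gain, this signal has
$$1-\vartheta\le\begin{cases}\exp(-\Omega(N\log N)),&rp=d,\\[2pt]\exp\big(-\Omega(\log^2N/(r\log p))\big),&rp>d.\end{cases}$$

## VII. Conclusion

We determined, up to constants in the exponent, the best tracking guarantee available to edge observers when a sheaf with low-dimensional edge stalks must serve every sufficiently connected switching topology. At the threshold $rp=d$, the optimal error is $N^{\Theta(N)}$. One additional spanning tree lowers it to $N^{\Theta(\log N)}$, but no fixed number of trees makes it polynomial.

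The lower bounds use a complete admissible graph, restriction maps that are constant in time, and the update structure (2). They do not cover links that vary their restriction maps over time, as in [17], or observers that add a local prediction term to (2).
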